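# A SHORT PROOF OF THE MARTINGALE CHARACTERIZATION OF HEDGING COSTS WITH MARGIN REQUIREMENTS

Claude

*Autonomous unpublished manuscript*

This paper gives a short proof of the theorem of Cuoco and Liu (2000) that the cost of superreplicating a nonnegative consumption plan under margin requirements is the supremum of its prices in a family of frictionless economies. The setting is theirs: a Brownian market with bounded coefficients and nondegenerate volatility, a closed convex constraint on portfolio weights, and a concave Lipschitz correction to the return on wealth. The hedge is obtained by minimizing one convex functional on a Hilbert space. The proof uses no dynamic programming, supermartingale decomposition, or backward equation. Under their standing assumptions on utility, and with integrability imposed on dollar positions, the dual characterization of optimal consumption and the existence of an optimal policy are then deduced.

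KEY WORDS: superreplication, margin requirements, portfolio constraints, numéraire portfolio, optimal consumption, convex duality

## 1. INTRODUCTION

An investor who borrows to buy stock, or who sells stock short, must leave collateral with a broker. This limits the positions that a given wealth can support. It also makes the return on wealth nonlinear in the portfolio, because cash collateral earns no interest and borrowing may cost more than lending yields.

The central result of Cuoco and Liu (2000, Theorem 1) is that the cost of hedging in such a market still has a martingale characterization. It equals the supremum of the prices of the claim in a family of fictitious frictionless economies. This paper gives a simpler proof of that theorem. The proof covers all nonnegative consumption plans, with no moment conditions, and the general constraints and wealth dynamics of their Section 7.

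The original proof follows El Karoui and Quenez (1995) and Cvitanić and Karatzas (1993). One defines a candidate wealth process as an essential supremum, proves a dynamic programming principle, and passes to a right-continuous version. One then takes its Doob–Meyer decomposition under every pricing measure and compares the decompositions to recover the constraint. The optional decomposition theorem of Föllmer and Kramkov (1997) packages the last two steps. Its elementary unconstrained version, due to Karatzas and Kardaras (2015), still rests on the Doob–Meyer theorem.

A second approach uses constrained backward equations and limit theorems for their supersolutions (Cvitanić, Karatzas, and Soner 1998; Peng 1999; Drapeau, Heyne, and Kupper 2013; Drapeau et al. 2016). Bouchard, Possamaï, and Tan (2016) give a brief derivation of the duality, after first proving a Doob–Meyer–Mertens theorem for nonlinear expectations.

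The present proof constructs no value process. Each portfolio $\pi$ has an explicit random cost $F(\pi)$: the initial capital it needs, path by path, to pay for the claim. We use two elementary facts.

1. The cost $F(\pi)$ is convex in the portfolio weights.
2. Under any probability whose density is bounded above and away from zero, the expected cost of the log-optimal portfolio is one of the fictitious prices.

We minimize a penalty on the excess of $F(\pi)$ over the supremum of these prices. By the second fact, the first-order condition forces the excess to vanish.

The ingredients have precedents. The pointwise solution of the constrained logarithmic problem appears in Cvitanić and Karatzas (1992) and in Cuoco and Liu (2000, Section 5.1). For the numéraire property of that solution and its dependence on the probability, see Karatzas and Kardaras (2007) and Kardaras (2010). Rogers (1994) obtained martingale measures from a first-order condition, and Tehranchi (2014) proved superreplication duality that way, both in discrete time. Föllmer and Leukert (2000) studied hedging by shortfall minimization. Karatzas et al. (1991) used convexity and coercivity in $L^2$ for the *dual* variable. We have not found elsewhere the combination of the two facts above into a proof of the hedging theorem.

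Section 2 sets out the model, and Section 3 treats the hedging cost. Section 4 applies the result to optimal consumption. Section 5 concludes, and the Appendix contains the proofs of the theorems.

## 2. THE ECONOMIC SETTING

*Information Structure.* Let $w$ be an $n$-dimensional Brownian motion on $[0,T]$, with augmented filtration $\{\mathcal F_t\}$ and $\mathcal F=\mathcal F_T$. All processes are progressively measurable, and relations hold almost surely or $dt\times dP$-almost everywhere. We write $L^2$ for the Hilbert space of $\mathbb R^n$-valued processes with $\mathrm E\int_0^T|\pi|^2dt<\infty$. Time arguments are often omitted, and $B$ denotes a finite constant that may change from line to line.

*Securities Market and Margin Requirements.* The lending rate is $r$. The $n$ stocks have expected returns $\mu$ and volatility matrix $\sigma$, and we put $a=\mu-r\bar 1$, where $\bar1=(1,\dots,1)^\top$. The portfolio weights $\pi$ must lie in a set $K$. Wealth satisfies

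$$
dX=X\big(r+\pi^\top a+g(\pi)\big)\,dt+X\pi^\top\sigma\,dw-c\,dt-dC,\qquad X(0)=x. \tag{1}
$$

Here $c$ is the consumption rate, and the nondecreasing process $C$, with $C(0)=0$, records discarded wealth.

ASSUMPTION 1. *The processes $r\ge0$, $\mu$, and $\sigma$ are bounded, and $|\sigma^\top z|^2\ge\varepsilon|z|^2$ for all $z$ and some $\varepsilon>0$. The set $K\subset\mathbb R^n$ is closed and convex and contains $0$. The function $g(z)=g(z,t,\omega)$ is progressively measurable in $(t,\omega)$. It is concave and Lipschitz in $z$, uniformly in $(t,\omega)$, and $g(0)=0$.*

Margin requirements are the case

$$
K=\Big\{z:\ \lambda_-\sum_i z_i^-+\lambda_+\sum_i z_i^+\le1\Big\},
$$

$$
g(z)=-r(1+\iota\lambda_-)\sum_i z_i^--(R-r)\Big(\sum_i z_i^++\iota\lambda_-\sum_i z_i^--1\Big)^+,
$$

where $R\ge r$ is a bounded borrowing rate, $\lambda_-\ge0$, and $\lambda_+,\iota\in[0,1]$. Assumption 1 also covers Section 7 of Cuoco and Liu (2000). There $g$ is an infimum of affine functions with uniformly bounded slopes, and so is uniformly Lipschitz.

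*Consumption Space and Trading Strategies.* A *consumption plan* $(c,W)$ consists of a process $c\ge0$ with $\int_0^Tc\,dt<\infty$ and a random variable $W\ge0$. Capital $x$ *finances* the plan if, for some $K$-valued $\pi$ and some $C$, equation (1) has a solution with

$$
X\ge0,\qquad \int_0^T|X\pi|^2dt<\infty,\qquad X(T)\ge W. \tag{2}
$$

The hedging cost $P(0)$ is the infimum of all such $x$, with $\inf\emptyset=\infty$.

Cuoco and Liu impose integrability first on the dollar positions $X\pi$, as in (2), and later on the weights $\pi$. We prove the hedging theorem under both conventions (see Remark 1).

## 3. COST OF HEDGING CONTINGENT CLAIMS

We first recall the fictitious economies. Define

$$
\tilde g_K(\nu)=\sup_{z\in K}\big[g(z)-z^\top\nu\big],\qquad
\Delta(\pi,\nu)=\tilde g_K(\nu)+\pi^\top\nu-g(\pi).
$$

Then $\tilde g_K\ge0$, and $\Delta(\pi,\nu)\ge0$ for $\pi\in K$. Let $\mathcal N_K^0$ be the set of processes $\nu$ with $\int_0^T(|\nu|^2+\tilde g_K(\nu))\,dt<\infty$. For $0<p\le\infty$, let $\mathcal N_K^p=\mathcal N_K^0\cap L^p(dt\times dP)$.

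For $\nu\in\mathcal N_K^0$, put $\kappa_\nu=-\sigma^{-1}(a+\nu)$ and $\xi_\nu=\beta_\nu Z_\nu$, where

$$
\beta_\nu(t)=\exp\Big(-\int_0^t(r+\tilde g_K(\nu))\,ds\Big),\qquad
Z_\nu(t)=\exp\Big(\int_0^t\kappa_\nu^\top dw-\frac12\int_0^t|\kappa_\nu|^2ds\Big).
$$

Note that $\mathrm E\,\xi_\nu(t)\le1$. For bounded $\nu$, the process $Z_\nu$ is a martingale, and we set $dQ_\nu=Z_\nu(T)\,dP$. The price of a plan in the economy $\nu$ is

$$
V_\nu(c,W)=\mathrm E\Big[\int_0^T\xi_\nu c\,dt+\xi_\nu(T)W\Big].
$$

By Itô's product rule, a solution of (1) satisfies

$$
\xi_\nu(t)X(t)+\int_0^t\xi_\nu\big[(c+X\Delta(\pi,\nu))\,ds+dC\big]
=x+\int_0^t\xi_\nu X(\sigma^\top\pi+\kappa_\nu)^\top dw. \tag{3}
$$

Now let $\Pi^2$ be the closed convex set of $K$-valued processes in $L^2$. One dollar invested according to $\pi\in\Pi^2$, with no withdrawals, grows to $M_\pi$, where

$$
\log M_\pi(t)=\int_0^t\Big(r+\pi^\top a+g(\pi)-\frac12|\sigma^\top\pi|^2\Big)ds+\int_0^t\pi^\top\sigma\,dw. \tag{4}
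$$

Given a plan $(c,W)$, define the *pathwise cost*

$$
F(\pi)=\int_0^T\frac{c}{M_\pi}\,dt+\frac{W}{M_\pi(T)}.
$$

With $C=0$, the solution of (1) is

$$
X(t)=M_\pi(t)\Big(x-\int_0^t\frac{c}{M_\pi}\,ds\Big). \tag{5}
$$

Thus $x$ finances the plan whenever $F(\pi)\le x$. The next two propositions supply the facts announced in the Introduction.

PROPOSITION 1. *Under Assumption 1, the following hold on $\Pi^2$.*

(a) *The maps $\pi\mapsto1/M_\pi$ and $\pi\mapsto F(\pi)$ are convex for the almost sure order.*

(b) *If $\pi_k\to\pi$ in $L^2$, then along a subsequence $M_{\pi_k}\to M_\pi$ uniformly on $[0,T]$, almost surely.*

(c) *$\mathrm E[-\log M_\pi(t)]\ge\frac\varepsilon4\,\mathrm E\int_0^t|\pi|^2ds-B$, with $B$ independent of $\pi$ and $t$.*

*Proof.* In (4), the first integrand is concave in $\pi$ and the stochastic integral is linear. Since $y\mapsto e^{-y}$ is convex and decreasing, (a) follows. In (b), the first integrands converge in $L^1(dt\times dP)$, and Doob's inequality applies to the stochastic integrals. For (c), the first integrand is at most $B-\frac\varepsilon4|\pi|^2$, and the stochastic integral has mean zero. □

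PROPOSITION 2. *Under Assumption 1, let $D$ be a positive random variable, bounded above and away from zero. There exist $\pi\in\Pi^2$ and $\nu\in\mathcal N_K^0$ such that, for every plan,*

$$
\mathrm E[D\,F(\pi)]=\mathrm E[D]\;V_\nu(c,W). \tag{6}
$$

*For $D=1$, the process $\nu$, which we then denote by $\nu^\circ$, is bounded, and so is $\tilde g_K(\nu^\circ)$.*

*Proof.* The martingale $Z(t)=\mathrm E[D\mid\mathcal F_t]/\mathrm E[D]$ is bounded above and away from zero. By Itô's representation theorem, $dZ=Z\eta^\top dw$ for some $\eta\in L^2$. For each $(t,\omega)$, let $\pi$ be the maximizer over $K$ of

$$
h(z)=g(z)+z^\top(a+\sigma\eta)-\tfrac12|\sigma^\top z|^2 .
$$

It exists and is unique, because $h$ is continuous, strictly concave, and tends to $-\infty$ at infinity. It is progressively measurable: for closed $A$ we have $\{\pi\in A\}=\{\sup_{A\cap K}h=\sup_Kh\}$, and both suprema can be taken over countable dense subsets.

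Put $\nu=\sigma\sigma^\top\pi-a-\sigma\eta$. For $z\in K$ and $0<s\le1$, concavity of $g$ gives

$$
0\ge\frac{h(\pi+s(z-\pi))-h(\pi)}{s}\ge g(z)-g(\pi)-(z-\pi)^\top\nu-\frac s2|\sigma^\top(z-\pi)|^2 .
$$

Letting $s\downarrow0$ shows that $\tilde g_K(\nu)=g(\pi)-\pi^\top\nu$.

The inequality $h(\pi)\ge h(0)=0$ gives $|\pi|\le B(1+|\eta|)$. Hence

$$
|\pi|^2+|\nu|^2+\tilde g_K(\nu)\le B(1+|\eta|^2).
$$

This proves that $\pi\in\Pi^2$ and $\nu\in\mathcal N_K^0$. It also proves the last assertion, since $\eta=0$ when $D=1$.

Finally, $\Delta(\pi,\nu)=0$ and $\sigma^\top\pi+\kappa_\nu=\eta$. By (3) with $X=M_\pi$ and no withdrawals, $\xi_\nu M_\pi$ solves the same linear equation as $Z$, and both start at $1$. Therefore $Z/M_\pi=\xi_\nu$. Tonelli's theorem and conditioning on $\mathcal F_t$ give (6). □

We can now state the theorem of Cuoco and Liu.

THEOREM 1. *Under Assumption 1, every consumption plan satisfies*

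$$
P(0)=\sup_{\nu\in\mathcal N_K^0}\mathrm E\Big[\int_0^T\xi_\nu c\,dt+\xi_\nu(T)W\Big]
=\sup_{\nu\in\mathcal N_K^\infty}\mathrm E^{Q_\nu}\Big[\int_0^T\beta_\nu c\,dt+\beta_\nu(T)W\Big],
$$

*where the common value may be infinite. Moreover, for every $x>P(0)$ there is a $\pi\in\Pi^2$ with $F(\pi)\le x$.*

*Proof.* See the Appendix. □

REMARK 1. Suppose that $\int_0^T|\pi|^2dt<\infty$ and that a solution of (1) has $X(T)\ge W$. Then (2) holds, because $X$ has bounded paths and $X/M_\pi$ is nonincreasing. Since the theorem provides hedges in $\Pi^2$, the value of $P(0)$ is the same whether integrability is imposed on weights or on dollar positions.

## 4. OPTIMAL CONSUMPTION POLICIES

This section contains applications and is not needed for Theorem 1. An investor with wealth $W_0>0$ maximizes

$$
U(c)=\mathrm E\int_0^Tu(c(t),t)\,dt
$$

over the plans $(c,0)$ that $W_0$ finances in the sense of (2). We use the standing assumption of Cuoco and Liu on preferences.

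ASSUMPTION 2. *Each $u(\cdot,t)$ is increasing, strictly concave, and $C^1$ on $(0,\infty)$, with $u_c(0+,t)=\infty$ and $u_c(\infty,t)=0$. Each $u(c,\cdot)$ is continuous. For some $\delta\in(0,1)$ and $\gamma>0$, we have $u_c(\gamma c,t)\le\delta u_c(c,t)$ for all $(c,t)$.*

Values at $c=0$ are defined as limits. Let $f(\cdot,t)$ be the inverse of $u_c(\cdot,t)$, and let $\tilde u(y,t)=\sup_{c>0}[u(c,t)-yc]$. The supremum is attained at $c=f(y,t)$, and $\tilde u_y=-f$. The dual problem is to minimize

$$
J(\psi,\nu)=\mathrm E\int_0^T\tilde u(\psi\xi_\nu)\,dt+\psi W_0 .
$$

We record some consequences of Assumption 2. Necessarily $\gamma>1$, so we can choose $\alpha\in(0,1)$ with $\gamma^{-\alpha}\ge\delta$. Since

$$
u(2,t)-u(1,t)\le u_c(1,t)\le2\big[u(1,t)-u(\tfrac12,t)\big],
$$

the function $u_c(1,\cdot)$ is bounded above and away from zero. Iterating the assumed inequality gives $u_c(c)\le Bc^{-\alpha}$ for $c\ge1$ and $c^{-\alpha}\le Bu_c(c)$ for $c\le1$. Hence, uniformly in $t$,

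$$
u(c)\le B(1+c^{1-\alpha}),\qquad(\log c)^-\le Bu_c(c). \tag{7}
$$

It follows that $u(1)-y\le\tilde u(y)\le B(1+y^{-(1-\alpha)/\alpha})$. By Proposition 2, the process $\xi^\circ=\xi_{\nu^\circ}$ has negative moments of all orders, uniformly in $t$. Thus $J>-\infty$ everywhere, and $J(1,\nu^\circ)<\infty$. The bound $u(c)\le\tilde u(\xi^\circ)+\xi^\circ c$ shows that $U$ is well defined on plans of finite cost.

An optimal plan exhausts the budget, so we need to know when the infimum defining $P(0)$ is attained.

LEMMA 1. *Under Assumption 1, suppose that the plan $(c,0)$ has hedging cost at most $x<\infty$ and that $\mathrm E\int_0^T(\log c)^-dt<\infty$. Then $x$ finances the plan with $C=0$ and with $X>0$ on $[0,T)$.*

*Proof.* By Theorem 1, there are $\pi_k\in\Pi^2$ with $F(\pi_k)\le x+1/k$. Since $c/M\ge-(\log c)^--\log M$, Proposition 1(c) shows that $(\pi_k)$ is bounded in $L^2((T-t)\,dt\times dP)$. By weak compactness and Mazur's lemma, suitable convex combinations of the tails $\{\pi_j:j\ge k\}$ converge in that space to a $K$-valued process $\pi$.

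Proposition 1(a), Proposition 1(b) on $[0,t]$, and Fatou's lemma give $\int_0^tc/M_\pi\,ds\le x$ for every $t<T$. As $c>0$, formula (5) defines a strictly positive solution of (1) on $[0,T)$.

It remains to extend the solution to $T$. With $\nu=\nu^\circ$, the process in (3) is a nonnegative continuous local martingale on $[0,T)$. It therefore has a finite limit and finite quadratic variation at $T$. Since $\xi^\circ$ is continuous and positive on $[0,T]$ and $\kappa_{\nu^\circ}$ is bounded, $X$ has bounded paths and $\int_0^T|X\pi|^2dt<\infty$. All integrals in (1) thus converge at $T$, and $X(T)=X(T-)\ge0$. □

The next result gives the characterization in Theorem 2 of Cuoco and Liu. Their integrability hypothesis (23) is a consequence here.

THEOREM 2. *Under Assumptions 1 and 2, suppose that $(\psi^*,\nu^*)$ minimizes $J$ over $(0,\infty)\times\mathcal N_K^p$ for some $p\in[0,\infty]$. Then $c^*=f(\psi^*\xi_{\nu^*})$ is optimal. It is financed in the sense of (2), with $C=0$, by a strategy satisfying*

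$$
X(t)=\xi_{\nu^*}(t)^{-1}\,\mathrm E\Big[\int_t^T\xi_{\nu^*}c^*\,ds\,\Big|\,\mathcal F_t\Big],
\qquad g(\pi)=\tilde g_K(\nu^*)+\pi^\top\nu^*. \tag{8}
$$

*Proof.* See the Appendix. □

An optimal policy exists even without the additional conditions (a)–(c) of their Theorem 3. Cuoco and Liu anticipate such an extension in their Remark 3, citing Cuoco (1997).

THEOREM 3. *Under Assumptions 1 and 2, $U$ attains a finite maximum over the plans financed by $W_0$ in the sense of (2).*

*Proof.* See the Appendix. □

REMARK 2. The weights obtained in Theorems 2 and 3 satisfy $\mathrm E\int_0^T(T-t)|\pi|^2dt<\infty$. Square integrability up to $T$, where wealth is exhausted, is asserted only for the dollar positions.

## 5. CONCLUDING REMARKS

Under Assumption 1, the martingale characterization of hedging costs reduces to a pointwise concave maximization and a first-order condition in $L^2$. The constraint and the nonlinear return are handled together, and the hedge lies in $K$ by construction. The argument relies on the Brownian filtration and on the frictions being expressed in portfolio weights. We have not revisited the attainment of the dual minimum in $\mathcal N_K^2$, which is part of Theorem 3 of Cuoco and Liu, or their Markovian PDE results.

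## APPENDIX

The proof of Theorem 1 uses one standard fact from functional analysis. A convex, lower semicontinuous function from a closed convex subset of a Hilbert space to $(-\infty,\infty]$ attains its minimum if it is finite somewhere and its sublevel sets are bounded (Ekeland and Temam 1976, Chapter II, Proposition 1.2).

*Proof of Theorem 1.* Let $v=\sup_{\nu\in\mathcal N_K^0}V_\nu(c,W)$.

*Step 1: $P(0)\ge v$.* This is the usual argument. If $x$ finances the plan, the process in (3) is a nonnegative local martingale, and so a supermartingale. Taking expectations at $T$ gives $V_\nu(c,W)\le x$.

*Step 2: $P(0)\le v$.* We may assume that $v<\infty$. Adding a constant $\rho>0$ to $W$ increases $F$ and raises $v$ by at most $\rho$. It therefore suffices to assume $W\ge\rho>0$ and find $\pi^*\in\Pi^2$ with $F(\pi^*)\le v$. This will also prove the last assertion of the theorem.

Let $\ell(y)=\sqrt{1+(y^+)^2}$. This function is convex and $C^1$, with $\ell(y)\ge y$ and $0\le\ell'\le1$. Its derivative is positive exactly when $y>0$. Define

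$$
\Psi(\pi)=\mathrm E\,\ell\big(F(\pi)-v\big),\qquad\pi\in\Pi^2.
$$

Note that $\Psi(\pi)$ is finite if and only if $F(\pi)$ is integrable. By Proposition 2 with $D=1$, this holds for some $\pi$. The functional $\Psi$ is convex by Proposition 1(a), and lower semicontinuous by Proposition 1(b) and Fatou's lemma. Its sublevel sets are bounded by Proposition 1(c), because

$$
\Psi(\pi)+v\ge\mathrm E\,F(\pi)\ge\rho\,\mathrm E[1/M_\pi(T)]\ge\rho\,\mathrm E[-\log M_\pi(T)].
$$

Hence $\Psi$ has a minimizer $\pi^*$. Put $F^*=F(\pi^*)$ and $D=\ell'(F^*-v)$.

Apply Proposition 2 to $D+1/k$. It gives $\pi_k\in\Pi^2$ such that $F_k=F(\pi_k)$ satisfies

$$
\mathrm E[(D+1/k)F_k]\le v\,(\mathrm E[D]+1/k). \tag{9}
$$

In particular, $F_k$ is integrable. For $0<s\le1$, the minimality of $\pi^*$ and the convexity of $F$ give

$$
\mathrm E\,\ell(F^*-v)\le\Psi\big((1-s)\pi^*+s\pi_k\big)\le\mathrm E\,\ell\big(F^*-v+s(F_k-F^*)\big).
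$$

Subtract the left side, divide by $s$, and let $s\downarrow0$. The quotients are dominated by $|F_k-F^*|$, so $\mathrm E[DF^*]\le\mathrm E[DF_k]$. Using (9) and letting $k\to\infty$, we obtain $\mathrm E[DF^*]\le v\,\mathrm E[D]$. That is,

$$
\mathrm E\big[\ell'(F^*-v)\,(F^*-v)\big]\le0 .
$$

The integrand is nonnegative, and it is strictly positive on $\{F^*>v\}$. Hence $F^*\le v$.

*Step 3: Bounded $\nu$ suffice.* Given $\nu\in\mathcal N_K^0$, let

$$
\nu_k=\nu1_{\{|\nu|\le k\}}+\nu^\circ1_{\{|\nu|>k\}}\in\mathcal N_K^\infty .
$$

By dominated convergence along each path,

$$
\int_0^T\big(|\nu_k-\nu|^2+|\tilde g_K(\nu_k)-\tilde g_K(\nu)|\big)\,dt\to0 .
$$

Thus $\xi_{\nu_k}\to\xi_\nu$ uniformly in probability, and almost surely along a subsequence. Fatou's lemma gives $V_\nu(c,W)\le\sup_kV_{\nu_k}(c,W)$. Finally, for bounded $\nu$ the density process of $Q_\nu$ is $Z_\nu$, so $V_\nu(c,W)$ equals the $Q_\nu$-expectation in the statement. □

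The two remaining proofs combine Theorem 1 and Lemma 1 with familiar arguments from utility maximization; compare Cuoco (1997) and Kramkov and Schachermayer (1999).

*Proof of Theorem 2.* Put $y=\psi^*\xi_{\nu^*}$. The minimum of $J$ is finite, since $J(1,\nu^\circ)<\infty$.

*Step 1: The budget constraint.* For $\nu\in\mathcal N_K^\infty$ and $s>0$, let

$$
\nu_s=\frac{y\,\nu^*+s\,\xi_\nu\,\nu}{y+s\,\xi_\nu}.
$$

This pointwise convex combination belongs to $\mathcal N_K^p$. The process $y+s\xi_\nu$ has volatility $\kappa_{\nu_s}$. By convexity of $\tilde g_K$, its drift rate is at most $-r-\tilde g_K(\nu_s)$. Hence $y+s\xi_\nu\le(\psi^*+s)\xi_{\nu_s}$. Since $\tilde u$ is decreasing, the inequality $J(\psi^*,\nu^*)\le J(\psi^*+s,\nu_s)$ yields

$$
\mathrm E\int_0^T\frac{\tilde u(y)-\tilde u(y+s\xi_\nu)}{s}\,dt\le W_0 .
$$

As $s\downarrow0$, Fatou's lemma gives $V_\nu(c^*,0)\le W_0$. By Theorem 1, the hedging cost of $(c^*,0)$ is at most $W_0$, and in particular $V_{\nu^*}(c^*,0)\le W_0$.

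Next, comparison with $J((1-s)\psi^*,\nu^*)$ gives

$$
W_0\le\mathrm E\int_0^T\xi_{\nu^*}f((1-s)y)\,dt .
$$

For $s\le1-\delta$, Assumption 2 implies $f((1-s)y)\le f(\delta y)\le\gamma c^*$. Dominated convergence therefore shows that $V_{\nu^*}(c^*,0)=W_0$.

*Step 2: Financing and optimality.* By (7), $(\log c^*)^-\le By$, which is integrable. Lemma 1 provides a strategy that finances $c^*$ from $W_0$, with $C=0$ and $X>0$ before $T$.

With $\nu=\nu^*$, the supermartingale in (3) starts at $W_0$. Its terminal value dominates $\int_0^T\xi_{\nu^*}c^*dt$, which has mean $W_0$. It is therefore a martingale, and $X(T)=0$ and $\Delta(\pi,\nu^*)=0$. This proves (8).

If $W_0$ finances $c$, integrating $u(c)\le\tilde u(y)+yc$ gives $U(c)\le J(\psi^*,\nu^*)$. Equality holds for $c=c^*$. □

*Proof of Theorem 3.* Let $\mathcal A$ be the set of processes $c\ge0$ with $V_\nu(c,0)\le W_0$ for all $\nu\in\mathcal N_K^0$. It is convex and, by Fatou's lemma, closed under almost everywhere convergence. It contains every plan financed by $W_0$, as well as the constant $c_0=W_0/T$.

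Fix $q\in(1-\alpha,1)$. For $c\in\mathcal A$, Hölder's inequality gives

$$
\mathrm E\int_0^Tc^q\,dt\le W_0^q\Big(\mathrm E\int_0^T(\xi^\circ)^{-q/(1-q)}dt\Big)^{1-q}<\infty .
$$

By (7), the family $\{u(c)^+:c\in\mathcal A\}$ is uniformly integrable.

Take a maximizing sequence $(c_k)$ for $U$ on $\mathcal A$. By the theorem of Komlós (1967), every $L^1$-bounded sequence on a finite measure space has a subsequence whose Cesàro means converge almost everywhere. Apply this to $\xi^\circ c_k$. The corresponding means of the $c_k$ converge to some $c^*\in\mathcal A$. Concavity, uniform integrability, and Fatou's lemma show that $c^*$ maximizes $U$ on $\mathcal A$. The maximum is finite, and it is at least $U(c_0)$.

It remains to finance $c^*$. For $0<s\le1$, the quotients

$$
\frac{u(c^*+s(c_0-c^*))-u(c^*)}{s}
$$

have nonpositive integrals. As $s\downarrow0$, they increase from the integrable process $u(c_0)-u(c^*)$ to $u_c(c^*)(c_0-c^*)$. By monotone convergence, this limit is integrable. Hence $u_c(c^*)$ is integrable on $\{c^*\le c_0/2\}$. By (7), $(\log c^*)^-$ is integrable, and Lemma 1 applies. □
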